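\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\OPTpriv}{\OPT^{\mathsf{private}}}
\newcommand{\OPTexp}{\OPT^{\mathsf{expected}}}
\newcommand{\PoRP}{\mathsf{PoRP}}
\newcommand{\PoRU}{\mathsf{PoRU}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\eps}{\epsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{A Short Proof of the Price of Leakage-Robust Persuasion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sender who privately advises $n$ receivers loses utility if each recommendation to adopt must stay convincing after $k$ other recommendations have leaked. Haghtalab, Qiao and Yang determined the worst-case loss, for binary states, binary actions, no externalities and monotone sender utilities. It is a factor of $\Theta(\min\{2^k,n\})$ for supermodular utilities and $\Theta(k)$ for submodular or XOS utilities. We give a short, self-contained proof that also sharpens their theorem. In the same model, for $0\le k\le n-1$:
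\begin{itemize}
\item[-] The factor is at most $\min\{n,2^{k+1}+1\}$ for every monotone utility, and supermodular instances approach $\min\{n,2^{k+1}-1\}$.
\item[-] The factor is at most $e(k+1)+1$ for every monotone subadditive utility, and additive instances approach $k+1$.
\end{itemize}
One scheme replaces the two subsampling schemes of the original proof, one family of instances gives both lower bounds, and no characterization of optimal private schemes is needed. An appendix gives short proofs of the same paper's bounds for random leakage.
\end{abstract}

\section{Introduction}

In Bayesian persuasion~\cite{KG}, an informed sender commits to a rule for releasing information, and rational receivers act on what they learn. A seller who knows the quality of her product, for instance, decides which buyers see a favorable advertisement. If she addresses everyone at once, she is limited by the most skeptical buyer she hopes to reach. If she writes to each buyer privately, as in the model of Arieli and Babichenko~\cite{AB}, she can use every buyer's tolerance for risk in full.

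Private messages can leak, however. Haghtalab, Qiao and Yang~\cite{HQY} require that a receiver who is told to adopt still does so after seeing any $k$ other messages. They call the ratio between the sender's optimal utilities without and with this requirement the \emph{price of robust persuasiveness}, $\PoRP_k$. Their central result is that its worst-case value is $\Theta(\min\{2^k,n\})$ for supermodular sender utilities and $\Theta(k)$ for submodular or XOS ones \cite[Theorems 3.3, 3.5, 4.3, B.2 and D.6]{HQY}. This paper gives a simpler proof of all five bounds.

\subsection{Demonstrative Examples}

Take one leak, and suppose the product is either good or bad. Buyer $i$ purchases if what she observes is at most $\theta_i$ times as likely for a bad product as for a good one. Let $S$ be the random set of buyers whom the best private scheme tells to purchase a bad product, so that $\Pr[i\in S]\le\theta_i$.

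\paragraph{One extra color.}
If the product is good, color the buyers at random with \emph{three} colors and recommend it to the red ones. If it is bad, recommend it to nobody with probability $5/9$. Otherwise, color the buyers with \emph{two} colors and recommend it to the red members of $S$. A buyer who is told to purchase and sees one leak observes $(1,0)$ or $(1,1)$. For a good product these have probabilities $2/9$ and $1/9$. For a bad one they have probabilities at most $\frac49\cdot\frac12\theta_i=\frac29\theta_i$ and $\frac49\cdot\frac14\theta_i=\frac19\theta_i$. She purchases in both cases. The same calculation works with $q+1$ and $q$ colors, and the choice $q=1$ leaves $S$ intact.

\paragraph{One unit of probability.}
Now take three buyers, with signals $s_1,s_2,s_3$. The events
\[
\{s_1=1,\ s_2=0\},\qquad \{s_2=1,\ s_3=0\},\qquad \{s_2=1,\ s_3=1\}
\]
are disjoint, and the $i$th is something buyer $i$ may observe after being told to purchase. Their bad-product probabilities, divided by $\theta_1,\theta_2,\theta_3$ respectively, therefore sum to at most $1$. Without leaks, each buyer has such a budget of $1$ to herself. A suitable utility turns this into a price approaching $3$.

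\subsection{Our Results}

We use the model of~\cite{HQY}, recalled in Section~\ref{sec:model}. States and actions are binary, signals are recommendations, there are no externalities, and the sender's utility is monotone and vanishes on the empty set.

\begin{theorem}\label{thm:main}
In this model, let there be $n$ receivers and let $0\le k\le n-1$.
\begin{enumerate}
\item[(i)] Every instance has $\PoRP_k\le\min\{n,2^{k+1}+1\}$. The supremum of $\PoRP_k$ over supermodular instances is at least $\min\{n,2^{k+1}-1\}$.
\item[(ii)] Every subadditive instance has $\PoRP_k\le e(k+1)+1$. The supremum of $\PoRP_k$ over additive instances is at least $k+1$.
\end{enumerate}
\end{theorem}

The submodular and XOS classes both lie between the additive and subadditive ones, so Theorem~\ref{thm:main} contains the result of~\cite{HQY}. It also determines the supermodular price up to an additive $2$. Once $k\ge\lfloor\log_2 n\rfloor$, that price is exactly $n$, the same as when all signals are public.

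\paragraph{What becomes simpler.}
The proof occupies Sections~\ref{sec:upper} and~\ref{sec:lower} and invokes no outside result. It saves work in three places.
\begin{itemize}
\item The $O(2^k)$ and $O(k)$ bounds of~\cite{HQY} come from two schemes, each with its own verification. Here they are the cases $q=1$ and $q=k+1$ of one inequality. The color classes also account for the sender's utility, so we need neither the XOS representation nor the theorem that submodular functions have one.
\item The original proof cites two theorems of~\cite{AB}, which describe optimal private schemes for supermodular and for anonymous submodular utilities. We use only the constraint $\Pr[i\in S]\le\theta_i$.
\item The original lower bounds use two constructions. One is analyzed for $n=2^k$ and extended by padding, and the other is reduced to public persuasion on a random subset. We use one family of instances and one calculation for all $n$ and $k$.
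\end{itemize}

\paragraph{Random leakage.}
Haghtalab, Qiao and Yang also bound the \emph{price of robust downstream utility}, $\PoRU$, in four models of random leakage. Appendix~\ref{app:downstream} recovers the corresponding entries of their Table~1, and our Table~\ref{tab:results} lists the outcome. The star bound extends to all monotone utilities, and the clique lower bound no longer needs a restriction to prefix-based schemes.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
 & Supermodular & Subadditive\\
\hline
$\PoRP_k$, upper bound & $\min\{n,2^{k+1}+1\}$ & $e(k+1)+1$\\
$\PoRP_k$, lower bound & $\min\{n,2^{k+1}-1\}$ & $k+1$\\
\hline
$\PoRU$, $k$-star & $\le27$ & $\le27$\\
$\PoRU$, $k$-clique & $\le4k+1$,\quad $\Omega(k/\log k)$ & $\le\lceil n/(n-k)\rceil$\\
$\PoRU$, $k$-broadcast & $\le4k+1$,\quad $\Omega(k/\log k)$,\quad $\Omega(k)^\dagger$ & $\le e(k+1)+1$\\
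$\PoRU$, $k$-Erd\H{o}s--R\'enyi & $\le\min\{n,2^{k+1}+1\}$ & $\le e(k+1)+1$\\
\hline
\end{tabular}
\caption{Worst-case prices for monotone utilities and $1\le k\le n-1$. The $\Omega(k/\log k)$ bounds assume $k\ge2$. The bound marked $\dagger$ is for prefix-based schemes only.}
\label{tab:results}
\end{table}

\subsection{Related Works}

\paragraph{Leakage-robust persuasion.}
The closest work is~\cite{HQY}, which contains the only earlier proof we know of. Several of our ingredients originate there: subsampling, the public scheme on a single prefix, geometrically decreasing persuasion levels with inverse weights, and the use of binary search to partition the signal profiles. The case $q=1$ of our coloring scheme is their Lemma~3.2. What we add is the extra color, the argument that bounds the private optimum without finding it, and the observation that an additive version of their supermodular instance settles the submodular case.

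\paragraph{Private and public persuasion.}
The private model is due to Arieli and Babichenko~\cite{AB}. Dughmi and Xu~\cite{DX} exhibit an $\Omega(n)$ gap between private and public schemes, and note that the constraints for the recommendation not to adopt can be dropped when optimizing. For a receiver with private information, Candogan and Strack~\cite{CS} prove an analogue of our factor $n$: a public mechanism loses at most a factor equal to the number of types, and this is tight. Information structures between the private and public extremes are studied in~\cite{BTXZ,Z}, where the sender knows who observes what.

\paragraph{Subadditive functions.}
Sampling each element of a set with probability $1/q$, for an integer $q$, retains in expectation a $1/q$ fraction of its subadditive value. This is standard; see Feige~\cite{F}. We include the one-line proof by random coloring.

\section{Model and preliminaries}\label{sec:model}

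\subsection{Private Persuasion}

The state is $\omega_1$ with probability $\lambda\in(0,1)$ and $\omega_0$ otherwise. The receivers form the set $N=[n]=\{1,\dots,n\}$, and $[0]=\emptyset$. The sender earns $V(S)$ when $S$ is the set of adopters, where $V$ is monotone, $V(\emptyset)=0$ and $V(N)>0$.

We call $V$ \emph{supermodular} if $V(X)+V(Y)\le V(X\cup Y)+V(X\cap Y)$ for all $X,Y$, and \emph{submodular} if the reverse inequality always holds. It is \emph{XOS} if it is a maximum of additive functions, and \emph{subadditive} if $V(X\cup Y)\le V(X)+V(Y)$ for disjoint $X,Y$. Directly from these definitions, additive utilities are submodular and XOS, and submodular or XOS utilities are subadditive.

A \emph{scheme} is a pair $(\mu_0,\mu_1)$ of distributions on signal profiles $s\in\{0,1\}^n$, one for each state. We identify $s$ with the set $S=\{i:s_i=1\}$ of receivers told to adopt, and write $\delta_S$ for the point mass at $S$. Receiver $i$ adopts when her posterior probability of $\omega_0$ is at most a threshold $p_i$. If what she knows is that the profile lies in a set $C$, Bayes' rule turns this into
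\begin{equation}\label{eq:adopt}
\mu_0(C)\le\theta_i\,\mu_1(C),
\end{equation}
where $\theta_i=\frac{\lambda}{1-\lambda}\cdot\frac{p_i}{1-p_i}$ is her \emph{persuasion level}. As in~\cite{HQY}, we assume $1\ge\theta_1\ge\dots\ge\theta_n\ge0$. Any such levels can be realized with any $\lambda$.

\subsection{Signal Leakages and Robustness}

A \emph{view} of receiver $i$ is the set of profiles obtained by fixing $s_i=1$ and fixing the values of at most $k$ other signals. No view contains the profile $\emptyset$.

\begin{definition}[\cite{HQY}]
A scheme is \emph{$k$-worst-case persuasive} if, for every receiver $i$, inequality~\eqref{eq:adopt} holds for all views $C$ of $i$, and $\mu_0(s_i=0)\ge\theta_i\mu_1(s_i=0)$.
\end{definition}

The last condition never needs checking. Inequality~\eqref{eq:adopt} for the view $\{s_i=1\}$ already gives
\[
\mu_0(s_i=0)=1-\mu_0(s_i=1)\ge\theta_i-\theta_i\mu_1(s_i=1)=\theta_i\mu_1(s_i=0).
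\]

Let $\OPT_k$ be the largest value of $\lambda\E_{\mu_1}V+(1-\lambda)\E_{\mu_0}V$ over $k$-worst-case persuasive schemes. Put $\OPTpriv=\OPT_0$ and $\PoRP_k=\OPTpriv/\OPT_k$.

Among all distributions satisfying $\nu(s_i=1)\le\theta_i$ for every $i$, fix one $\nu$ that maximizes $W=\E_\nu V$. The distribution $\mu_0$ of any persuasive scheme satisfies these constraints, and $(\nu,\delta_N)$ is persuasive for $k=0$. Hence
\begin{equation}\label{eq:private}
\OPTpriv=\lambda V(N)+(1-\lambda)W.
\end{equation}

\section{Leakage-Robust Schemes via Coloring}\label{sec:upper}

\begin{lemma}[One extra color]\label{lem:color}
Let $q\ge1$ be an integer and $\rho=q/(q+1)$. The following scheme is $k$-worst-case persuasive.
\begin{itemize}
\item In state $\omega_1$, color the receivers independently and uniformly with $q+1$ colors, and send $1$ to those of the first color.
\item In state $\omega_0$, send $\emptyset$ with probability $1-\rho^{k+1}$. Otherwise draw $S\sim\nu$, independently color the receivers in the same way with $q$ colors, and send $1$ to the members of $S$ of the first color.
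\end{itemize}
\end{lemma}

\begin{proof}
Let $C$ be a view of $i$ that fixes $d\le k+1$ signals, $t$ of them to $1$. Then $\mu_1(C)=(\rho/q)^t\rho^{d-t}=q^{-t}\rho^d$. In state $\omega_0$, the event $C$ requires that the second branch is taken, that $i\in S$, and that $t$ given receivers get the first color. So
\[
\mu_0(C)\le\rho^{k+1}\,\theta_i\,q^{-t}\le\theta_i\,\mu_1(C).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
For every $k\ge0$, we have $\PoRP_k\le\min\{n,2^{k+1}+1\}$. If $V$ is subadditive, then also $\PoRP_k\le e(k+1)+1$.
\end{theorem}

\begin{proof}
For $j\in N$, take $\mu_1=\delta_{[j]}$ and $\mu_0=\theta_j\delta_{[j]}+(1-\theta_j)\delta_\emptyset$. A view of $i$ either has probability $0$ in both states or contains $[j]$. In the latter case $i\le j$, and \eqref{eq:adopt} reads $\theta_j\le\theta_i$. The scheme is thus $k$-worst-case persuasive, and
\begin{equation}\label{eq:prefix}
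\bigl(\lambda+(1-\lambda)\theta_j\bigr)V([j])\le\OPT_k.
\end{equation}
Every nonempty $S$ lies in $[\max S]$, so $V(S)\le\sum_{j\in S}V([j])$ and therefore $W\le\sum_j\theta_jV([j])$. Summing \eqref{eq:prefix} over $j$ and comparing with \eqref{eq:private} gives $\OPTpriv\le n\,\OPT_k$.

For the other two bounds, \eqref{eq:prefix} with $j=n$ gives $\lambda V(N)\le\OPT_k$. It remains to bound the second term of \eqref{eq:private}, which we do with Lemma~\ref{lem:color}.
\begin{itemize}
\item With $q=1$, all of $S$ gets the first color and $\rho=1/2$. Hence $(1-\lambda)W\le2^{k+1}\OPT_k$.
\item With $q=k+1$, we have $\rho^{k+1}=(1+1/q)^{-q}\ge1/e$. Given $S$, its $q$ color classes are identically distributed. If $V$ is subadditive, their values sum to at least $V(S)$, so the first has expected value at least $V(S)/q$. Hence $(1-\lambda)W\le e(k+1)\OPT_k$.\qedhere
\end{itemize}
\end{proof}

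\section{Lower Bounds on the Price of Robustness}\label{sec:lower}

A \emph{search} is a deterministic procedure that adaptively reads at most $k+1$ signals. It then either names nobody or names a receiver whose signal it has read and found to be $1$.

\begin{lemma}\label{lem:search}
Let all persuasion levels be positive, let $M\ge0$, and let $f$ be a function on profiles. Suppose there is a search such that $f(S)\le M/\theta_\ell$ when it names $\ell$ on input $S$, and $f(S)=0$ when it names nobody. Then $\E_{\mu_0}f\le M$ for every $k$-worst-case persuasive scheme.
\end{lemma}

\begin{proof}
Group the profiles by the run of the search. Each group $C$ consists of all profiles that agree with the signals read in that run. If the run names $\ell$, then $C$ is a view of $\ell$, so it contributes at most $\mu_0(C)M/\theta_\ell\le M\mu_1(C)$. The other groups contribute nothing, and the numbers $\mu_1(C)$ sum to $1$.
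\end{proof}

\begin{example}[Hard instances]\label{ex:hard}
For $0\le k\le n-1$ and $\eps\in(0,1)$, let
\[
\theta_i=\eps^i,\qquad V(S)=\sum_{i=1}^m\eps^{-i}\,\ind{T_i\subseteq S},\qquad \lambda=\eps/V(N),
\]
with one of two choices:
\begin{enumerate}
\item[(a)] $m=k+1$ and $T_i=\{i\}$. Then $V$ is additive.
\item[(b)] $m=\min\{n,2^{k+1}-1\}$ and $T_i=[i]$. Then $V$ is supermodular, since each indicator is.
\end{enumerate}
\end{example}

\begin{theorem}\label{thm:lower}
In both cases of Example~\ref{ex:hard}, $\liminf_{\eps\to0}\PoRP_k\ge m$.
\end{theorem}

\begin{proof}
For $U$ uniform on $[0,1]$, the set $\{i:U\le\theta_i\}$ contains $i$, and also $[i]$, with probability exactly $\theta_i$. Thus $W\ge m$. Since $\lambda\le\eps$, we get $\OPTpriv\ge(1-\eps)m$.

Next, by reading at most $k+1$ signals, we find $\ell\in\{0,\dots,m\}$ such that $T_i\not\subseteq S$ for all $\ell<i\le m$, and such that $s_\ell=1$ has been read if $\ell\ge1$.
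\begin{enumerate}
\item[(a)] Read $s_1,\dots,s_m$. Let $\ell$ be the last position holding a $1$, or $0$ if there is none.
\item[(b)] Start with $\ell=0$ and $r=m+1\le2^{k+1}$. While $r>\ell+1$, read the signal at $j=\lfloor(\ell+r)/2\rfloor$, and set $\ell=j$ if it is $1$ and $r=j$ if it is $0$. This takes at most $k+1$ steps. At the end, $\ell=m$ or $s_{\ell+1}=0$, as required.
\end{enumerate}
If $\ell=0$, then $V(S)=0$ and we name nobody. Otherwise we name $\ell$, and $V(S)\le\sum_{i=1}^{\ell}\eps^{-i}\le\frac1{(1-\eps)\theta_\ell}$. By Lemma~\ref{lem:search},
\[
\OPT_k\le\lambda V(N)+\frac1{1-\eps}=\eps+\frac1{1-\eps},
\]
which tends to $1$ as $\eps\to0$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove Theorem~\ref{thm:main}.

\section{Discussion and Open Problems}

The two growth rates reflect what $k+1$ reads can accomplish. They can find the last $1$ among $k+1$ signals, which controls an additive utility. They can also find a $1$ followed by a $0$ among exponentially many signals, which controls a utility that rewards prefixes.

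\paragraph{Constants.}
Theorem~\ref{thm:main} leaves a gap of at most $2$ for supermodular utilities when $n\ge2^{k+1}$, and a factor of about $e$ for subadditive ones. What are the exact prices as functions of $n$ and $k$?

\paragraph{Random leakage.}
For supermodular utilities and unrestricted schemes, a factor of $\log k$ separates the bounds in the clique and broadcast models. We do not close this gap, and we prove no superconstant lower bound in the Erd\H{o}s--R\'enyi model.

\appendix

\section{The Hard Instances of Haghtalab, Qiao and Yang}

Neither appendix is needed for Theorem~\ref{thm:main}. Theorems 4.3 and D.6 of~\cite{HQY} are stated for particular instances, and we check here that Lemma~\ref{lem:search} covers those too. Both have $\lambda=2^{-n}$.

\paragraph{The supermodular instance.}
Here $\theta_i=2^{-i}$ and $V(S)=\sum_{i=1}^n2^i\ind{[i]\subseteq S}$. As in Theorem~\ref{thm:lower}, $W\ge n$, so $\OPTpriv\ge n/2$. Put $m=\min\{n,2^{k+1}-1\}$ and cut $N$ into $\lceil n/m\rceil$ intervals of length at most $m$. For each interval, run the binary search inside it, and apply Lemma~\ref{lem:search} with $M=2$ to the terms of $V$ indexed by that interval. Since $\lambda V(N)\le2$, we obtain $\OPT_k\le2+2\lceil n/m\rceil\le6n/m$. Hence $\PoRP_k\ge m/12$.

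\paragraph{The anonymous submodular instance.}
Here $1\le k\le n$, $\theta_i=1/k$, and $V(S)=\Pr_T[S\cap T\ne\emptyset]$ for a uniformly random $k$-set $T$. This depends only on $|S|$ and is an average of submodular functions. Including each receiver independently with probability $1/k$ shows that $\OPTpriv\ge1-1/e$. For fixed $T$, read the signals in $T$ and name the first receiver holding a $1$. Lemma~\ref{lem:search} gives $\mu_0(S\cap T\ne\emptyset)\le1/k$. Thus $\OPT_k\le2^{-n}+1/k\le2/k$, and $\PoRP_k\ge(1-1/e)k/2$.

\section{Expected Downstream Utility}\label{app:downstream}

Now the pattern of leaks is random and independent of the state and the signals. Signals remain binary, but schemes need not be persuasive. Receiver $i$ adopts exactly when \eqref{eq:adopt} holds for the set $C$ of profiles consistent with the signals she sees. Let $A$ be the set of adopters, let $\OPTexp$ be the supremum of $\E V(A)$ over schemes, and let $\PoRU=\OPTpriv/\OPTexp$. For $k\ge1$, the models of~\cite{HQY} are as follows.
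\begin{itemize}
\item \textbf{Star} ($k<n$). A uniformly random center sees $k$ random other signals.
\item \textbf{Clique} ($k\le n$). The members of a uniformly random $k$-set $K$ see each other's signals.
\item \textbf{Broadcast} ($k\le n$). Everyone sees the signals of a uniformly random $k$-set $K$.
\item \textbf{Erd\H{o}s--R\'enyi} ($k<n$). Each receiver sees her own random set of $k$ other signals.
\end{itemize}

Under a $k$-worst-case persuasive scheme, everyone told to adopt does so. In all four models, therefore, $\OPTexp\ge\OPT_k\ge\lambda V(N)$, and the bounds of Theorem~\ref{thm:upper} apply to $\PoRU$. For any scheme and any fixed pattern, summing \eqref{eq:adopt} over the disjoint observations on which $i$ adopts gives
\begin{equation}\label{eq:marginal}
\Pr[i\in A\mid\omega_0]\le\theta_i.
\end{equation}
In particular $\PoRU\ge1$.

\subsection{Upper Bounds}

Parts (b) and (c) below follow the ideas of \cite[Proposition~C.2 and Lemma~3.6]{HQY}. Part (a) is a variant of their ``matching randomness'' that does not rely on prefixes.

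\begin{theorem}
\begin{enumerate}
\item[(a)] In the star model, $\PoRU\le27$ for every monotone $V$.
\item[(b)] In the clique model with $k<n$, $\PoRU\le\lceil n/(n-k)\rceil$ for monotone subadditive $V$.
\item[(c)] In the clique and broadcast models, $\PoRU\le4k+1$ for monotone supermodular $V$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Write $W=W'+W''$, where $W'$ is the contribution of the sets with $|S|\le n/2$. The center avoids such a set with probability at least $1/2$, and under the scheme $(\nu,\delta_N)$ all of $S$ then adopts. So $(1-\lambda)W'\le2\OPTexp$.

Let $p=\nu(|S|>n/2)$, which we may assume positive, and let $\bar\nu$ be $\nu$ conditioned on this event. Then $p\,\bar\nu(s_i=1)\le\theta_i$. Use the scheme
\[
\mu_1=\tfrac12\bar\nu+\tfrac12\delta_N,\qquad \mu_0=\tfrac p8\bar\nu+(1-\tfrac p8)\delta_\emptyset.
\]
A receiver who sees only $s_i=1$ adopts, because $\mu_0(s_i=1)\le\theta_i/8$ and $\mu_1(s_i=1)\ge1/2$. If $\bar\nu(s_i=1)\ge1/4$, then $\theta_i\ge p/4$, and every view $C$ of $i$ satisfies $\mu_0(C)=\frac p8\bar\nu(C)\le\theta_i\mu_1(C)$. At least $n/3$ receivers are of this kind, since $\sum_i\bar\nu(s_i=1)>n/2$. When the center is one of them, everyone told to adopt does so. Hence $(1-\lambda)W''\le24\OPTexp$, and \eqref{eq:private} gives $\PoRU\le1+2+24$.

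(b) Under $(\nu,\delta_N)$, the profile $S$ yields $A\supseteq S\setminus K$. Cover $N$ by $r=\lceil n/(n-k)\rceil$ sets of size $n-k$ and apply a uniformly random permutation. Each image is distributed as $N\setminus K$, so subadditivity and monotonicity give $\E_KV(S\setminus K)\ge V(S)/r$.

(c) Telescoping and supermodularity give $V(S)\le\sum_{i\in S}(V([i])-V([i-1]))$. With $\theta_{n+1}=0$, it follows that
\[
W\le\sum_i\theta_i\bigl(V([i])-V([i-1])\bigr)=\sum_j(\theta_j-\theta_{j+1})V([j]).
\]
Cut $N$ into at most $2k$ intervals of size at most $\lfloor n/(2k)\rfloor+1$. One of them, say $\{a,\dots,b\}$, contributes at least $W/(2k)$ to the last sum. Let $\mu_1=\delta_{[b]}$ and $\mu_0([j])=\theta_j-\theta_{j+1}$ for $a\le j\le b$, with the remaining mass on $\emptyset$.

With probability at least $1-k(b-a)/n\ge1/2$, the set $K$ misses $\{a+1,\dots,b\}$. If it does and $[j]$ is sent, each receiver $i\le j$ sees only signals that agree with $[b]$. Her view has $\mu_1(C)=1$ and $\mu_0(C)\le\theta_i$, so she adopts. Hence $(1-\lambda)W\le4k\,\OPTexp$, and \eqref{eq:private} gives the claim.
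\end{proof}

\subsection{Lower Bounds}

A scheme is \emph{prefix-based} if both of its distributions are supported on $[0],\dots,[n]$. Part (b) below is \cite[Theorem~4.4]{HQY}, with essentially their argument. Part (a) uses their idea of grouping receivers into blocks, but our blocks are longer by a logarithmic factor. It gives the bound of their Theorem~4.6 on a different instance, and we make no claim about their instance.\footnote{The final estimate in their proof replaces $2^{s/B}\min\{1,x\}$ by $\min\{1,2^{s/B}x\}$, which is not an upper bound. The argument here avoids that estimate.}

\begin{theorem}
\begin{enumerate}
\item[(a)] For $2\le k\le n$, some supermodular instance has $\PoRU=\Omega(k/\log k)$ in both the clique and broadcast models.
\item[(b)] For $1\le k\le n$, there is a supermodular instance on which every prefix-based scheme earns at most $(12/k)\OPTpriv$ in the broadcast model.
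\end{enumerate}
\end{theorem}

\begin{proof}
For $1\le m\le n$, cut $N$ into consecutive blocks $B_1,\dots,B_m$, each of size at least $\lfloor n/m\rfloor\ge n/(2m)$. Give block $b$ the level $2^{-b}$, and set
\[
V(S)=\sum_{b=1}^m2^b\,\ind{B_1\cup\dots\cup B_b\subseteq S},\qquad\lambda=2^{-m}.
\]
Then $\lambda V(N)\le2$. As in Theorem~\ref{thm:lower}, $W\ge m$, so $\OPTpriv\ge m/2$. We will use that $K$ misses a given set of size $d$ with probability at most $(1-k/n)^d$.

(a) Take $m=\lfloor k/(2\ln k)\rfloor$, so that $1\le m\le k$. Fix a scheme and $K$. The members of $K$ all see the same signals, so each cell $C$ obtained by fixing the signals of $K$ determines $A\cap K$. Consider the terms of $V(A)$ whose block $B_b$ meets $K$. They vanish on $C$ if $A\cap K=\emptyset$. Otherwise they sum to at most $2/\theta_i$ for $i=\max(A\cap K)$, and \eqref{eq:adopt} holds for $i$ and $C$. Summing over the cells, these terms have total expectation at most $2$ in state $\omega_0$.

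Every other term has expectation at most $1$ in state $\omega_0$, by \eqref{eq:marginal}. Over the choice of $K$, the expected number of such terms is at most $me^{-k/(2m)}\le m/k\le1$. Thus $\OPTexp\le2+2+1$ and $\PoRU\ge m/10$.

(b) Take $m=n$ and fix a prefix-based scheme and $K$. Let $D_j$ be the set of prefixes that agree with $[j]$ on $K$. Suppose $[j]$ is sent and $A\ne\emptyset$, and let $i=\max A$. Then $V(A)\le2/\theta_i$. Also $\mu_0([j])\le\theta_i\mu_1(D_j)$ by \eqref{eq:adopt}, because $[j]$ is consistent with what $i$ sees and every consistent prefix lies in $D_j$. So $\mu_0([j])V(A)\le2\mu_1(D_j)$. Summing over $j$ and averaging over $K$, the utility in state $\omega_0$ is at most
\[
2\sum_{j'=0}^n\mu_1([j'])\sum_{j=0}^n(1-k/n)^{|j-j'|}\le\frac{4n}k.
\]
The total utility is at most $2+4n/k\le6n/k$, while $\OPTpriv\ge n/2$.
\end{proof}

\end{document}
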